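# A short convergence proof for an importance sampling scheme with a small quantile parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Kang and Kim (2024) proposed an iterative cross entropy scheme for estimating the tail probability of a continuous, strictly increasing function of a $d$-variate random variable. Their main theorem asserts that each stage ends within a fixed number of steps, with probability tending to one as the sample size grows. We give a short, self-contained proof of this conclusion under a condition on the quantile parameter $\rho$. The condition holds whenever $\rho$ is at most a positive constant determined by the limiting correlation matrices of the scheme. If these matrices have nonnegative entries, $\rho\le e^{-d}$ suffices. The original statement has no such condition and is false without it: for every $\rho\in(e^{-d},1)$ we give a counterexample. Under the original assumptions, with stochastic monotonicity understood in the usual sense, our condition is also necessary. Thus the proof covers every case in which the original assertion is true.

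**Keywords:** importance sampling, cross entropy method, Gaussian copula, rare event simulation, finite termination

## 1. Introduction

Small tail probabilities arise in risk management, reliability and queueing. Crude Monte Carlo simulation seldom observes the events concerned, and importance sampling remedies this by drawing from another distribution. The cross entropy method selects that distribution iteratively (Rubinstein, 1999; De Boer *et al.*, 2005). Each step takes the sample $(1-\rho)$ quantile of the loss as a temporary threshold and fits the next distribution to the samples above it. The method stops when the temporary threshold reaches the target.

Lieber (1998) studied when the target is reached. Homem-de-Mello and Rubinstein (2002) obtained convergence by adapting $\rho$ and the sample size during the run; see also Homem-de-Mello (2007) and Héas (2018). It is known from this line of work that a fixed $\rho$ can cause the iteration to stall. To our recollection, the value $e^{-d}$ already appears there in an example on the minimum of $d$ independent exponential variables; see also Rubinstein and Kroese (2004).

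Park *et al.* (2024) extended the inverse transform likelihood ratio method of Kroese and Rubinstein (2004) to dependent variables, using beta marginals, a Gaussian copula and a fixed $\rho$. Their scheme has $K$ stages with targets $\gamma_1<\cdots<\gamma_K$. Let $\hat s_t$ be the temporary threshold at step $t$ of stage $k$, computed from $M$ samples. Their main result, Theorem 5 of that paper, asserts that in every stage

$$
\text{there is an integer } t \text{ such that }\quad \lim_{M\to\infty}\Pr\{\hat s_t<\gamma_k\}=0. \tag{1.1}
$$

Their argument uses three auxiliary theorems on continuity and monotonicity, together with a properness argument for the quantile map. It then invokes a theorem of Lieber (1998), both to reach the target and to control the sampling error. No quantitative restriction is placed on $\rho$.

In this paper, we prove (1.1) directly under a condition on $\rho$. We do not prove the unrestricted statement, because it is false, for instance when $d=3$ and $\rho=0.1$. We show instead that, under the assumptions of Park *et al.* (2024) as read in Section 2.1, our condition holds in all stages if and only if (1.1) does.

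The proof needs only a weak law of large numbers and the limit of a monotone sequence. An averaging argument verifies the condition for small $\rho$. We use neither Lieber's theorem nor the continuity, monotonicity or properness of the quantile map, and two of the original assumptions are dropped. The proof also accounts for the randomness of the estimated correlation matrices, which the original argument treats as given. Comparing the algorithm with a deterministic recursion is standard in the work cited above. Truncating the weighted summands is also standard; see, for example, Chatterjee and Diaconis (2018).

Section 2 describes the problem and the scheme. Section 3 contains the convergence proof. Section 4 shows that the condition is necessary and gives the counterexample. Section 5 concludes.

## 2. Method

### 2.1. Problem statement

Let $X$ be a $d$-dimensional random vector with a pdf, whose support is a product of open intervals. Denote its marginal cdfs by $F_1,\dots,F_d$. For vectors, $x<x'$ means that $x_i\le x_i'$ for all $i$ and $x\ne x'$. We assume throughout that the loss function $L$ is continuous and strictly increasing in this order, and that $L(X)$ has support $(s_L,\infty)$, where $-\infty\le s_L<\infty$. We fix $\rho\in(0,1)$.

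It is convenient to use the coordinates

$$
Y_i=-\log\bigl(1-F_i(X_i)\bigr),\qquad i=1,\dots,d.
$$

Then $Y$ has standard exponential marginals and a pdf $f$ on $D=(0,\infty)^d$. Moreover, $L(X)=S(Y)$ for a continuous, strictly increasing function $S$ on $D$.

Park *et al.* (2024) make two further assumptions, in their Equations (2.2) and (3.6):

**(A)** $S(y)\to\infty$ as $\max_i y_i\to\infty$.

**(B)** For each $i$, the law of $Y_i$ given $S(Y)=s$ is strictly stochastically increasing in $s$.

We read (B) in the usual sense: for $s<s'$,

$$
\Pr\{Y_i>v\mid S(Y)=s\}\le \Pr\{Y_i>v\mid S(Y)=s'\}
$$

for all $v$, with strict inequality for some $v$. Their Equation (3.6) literally requires strict inequality for all $v>0$. This contradicts (A), under which both sides vanish for large $v$, so the literal reading would make their theorem vacuous. Neither (A) nor (B) is used in Section 3.

### 2.2. The importance sampling distributions

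Let $\Phi$ be the standard normal cdf and let $\zeta(x)=\Phi^{-1}(1-e^{-x})$. For a positive definite correlation matrix $R$, let $\xi$ be a random vector such that $(\zeta(\xi_1),\dots,\zeta(\xi_d))$ follows $N(0,R)$. Each $\xi_i$ is standard exponential.

In our coordinates, an importance sample with parameter $\theta=(\psi,R)$, $\psi\in D$, is $\psi\xi=(\psi_1\xi_1,\dots,\psi_d\xi_d)$. Its pdf is

$$
g(y;\theta)=\frac{\exp\{-z^T(R^{-1}-I_d)z/2\}}{\sqrt{\det R}}\prod_{i=1}^d\frac{e^{-y_i/\psi_i}}{\psi_i},
$$

where $z=z(y;\psi)$ is the column vector with entries $\zeta(y_i/\psi_i)$. This pdf is positive on $D$ and continuous in $\theta$. Define

$$
p(s;\theta)=\Pr\{S(\psi\xi)>s\},\qquad m(s)=E[\,Y\mid S(Y)>s\,]\in D.
$$

A level set of $S$ meets each line parallel to the first axis at most once, so it has Lebesgue measure zero. Hence $m$ is continuous by dominated convergence, and $p$ is jointly continuous by Scheffé's lemma.

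For $s<s'$ in the interval $S(D)$, the set $\{s<S<s'\}$ is nonempty and open, so $p(s;\theta)>p(s';\theta)$. Thus $p(s;\theta)=\rho$ has a unique solution $s=q(\theta)$, and

$$
p(s;\theta)>\rho\ \text{ for } s<q(\theta),\qquad p(s;\theta)<\rho\ \text{ for } s>q(\theta). \tag{2.1}
$$

We need one moment bound. The normal tail inequality gives

$$
e^{-\zeta(x)^2/2}\ge\Phi(-|\zeta(x)|)=\min\{e^{-x},1-e^{-x}\}\ge \frac{xe^{-x}}{1+x}.
$$

Therefore, if $1/c\le\psi_i\le c$ for all $i$, then

$$
|z(y;\psi)|^2\le 2\sum_{i=1}^d\{cy_i+\log(1+c/y_i)\}, \tag{2.2}
$$

and the right side is integrable against $f$.

### 2.3. The iterative scheme

For samples $Y^{(1)},\dots,Y^{(M)}$ drawn from $g(\cdot;\hat\theta)$ and a function $h$, write

$$
\hat E[h]=\frac1M\sum_{j=1}^M h(Y^{(j)})\frac{f(Y^{(j)})}{g(Y^{(j)};\hat\theta)}.
$$

The change of coordinates leaves likelihood ratios unchanged, so the scheme of Park *et al.* (2024) takes the following form. Set $\hat R_0=I_d$. Stage $k$ starts from $\hat\psi^{(0)}=\mathbf 1=(1,\dots,1)$, and its step $t$ is:

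1. Draw $M$ independent samples with parameter $\hat\theta=(\hat\psi^{(t-1)},\hat R_{k-1})$.
2. Let $\hat s_t$ be the sample $(1-\rho)$ quantile of their losses.
3. Set $\hat\psi^{(t)}=\hat m_t(\hat s_t)$, where $\hat m_t(s)=\hat E[y\,1(S>s)]/\hat E[1(S>s)]$.

Using the samples of step $t$, let $\hat R^{(t)}$ be the matrix $\hat E[zz^T1(S>\gamma_k)]$, with $z=z(y;\hat m_t(\gamma_k))$, normalized to have unit diagonal. The stage ends at the first step $\tau$ with $\hat s_\tau\ge\gamma_k$. It returns $\hat m_\tau(\gamma_k)$ and $\hat R_k=\hat R^{(\tau)}$.

To define $\hat s_t$ for all $t$, we let the recursion continue after $\tau$, which does not affect the output. An undefined vector is replaced by $\mathbf 1$, and an undefined or singular matrix by $I_d$. In the arguments below, these replacements have probability tending to zero.

Finally, set $R_0=I_d$. Let $R_k$ be the matrix $E[zz^T1(S(Y)>\gamma_k)]$, with $z=z(Y;m(\gamma_k))$, normalized to have unit diagonal. The expectation is finite by (2.2), and it is positive definite because $z$ has a pdf. The matrices $R_k$ are deterministic and do not depend on $\rho$.

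## 3. Convergence of the iterative scheme

The condition for stage $k$ says that the distribution fitted at a threshold gives probability more than $\rho$ to losses above that threshold:

$$
p\bigl(s;m(s),R_{k-1}\bigr)>\rho\qquad\text{whenever } q(\mathbf 1,R_{k-1})\le s\le\gamma_k. \tag{3.1}
$$

We first verify it for small $\rho$. Define

$$
\kappa(R)=\inf\Bigl\{\Pr\{\xi_i>x_i\text{ for all }i\}:\ x\in D,\ \textstyle\sum_i x_i=d\Bigr\}.
$$

Then $\kappa(R)\ge\Pr\{\min_i\xi_i>d\}>0$ and $\kappa(I_d)=e^{-d}$. Slepian's (1962) inequality states that a normal vector $Z$ with nonnegative correlations satisfies $\Pr\{Z_i>c_i\text{ for all }i\}\ge\prod_i\Pr\{Z_i>c_i\}$. Hence $\kappa(R)\ge e^{-d}$ whenever $R$ has nonnegative entries.

**Theorem 1.** *For every $s$ and every positive definite correlation matrix $R$, we have $p(s;m(s),R)>\kappa(R)$.*

**Proof:** Write $m=m(s)$. Given $S(Y)>s$, the mean of $\sum_iY_i/m_i$ is $d$. So the open set $\{S>s\}$ contains a point $y$ with $\sum_i y_i/m_i\le d$. By decreasing $y$ slightly, we make this inequality strict. Choose $x$ with $\sum_i x_i=d$ and $x_i>y_i/m_i$ for all $i$. Since $S$ is increasing and $\xi$ has a positive pdf,

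$$
p(s;m,R)\ge\Pr\{\xi_i>y_i/m_i\text{ for all }i\}>\Pr\{\xi_i>x_i\text{ for all }i\}\ge\kappa(R).\qquad\square
$$

Next we control the sampling error, without assuming that the likelihood ratios have finite variance. Limits of random quantities are in probability as $M\to\infty$.

**Theorem 2.** *Suppose that $\hat\theta$ converges to a parameter $\theta$ and that, given $\hat\theta$, the samples are independent with pdf $g(\cdot;\hat\theta)$. Let $h(y;a)$ be a Borel function that is continuous at $a=a_0$ for almost every $y$. Suppose that $|h(y;a)|\le H(y)$ for $a$ near $a_0$, where $E[H(Y)]<\infty$. If $\hat a\to a_0$, where $\hat a$ may depend on the samples, then*

$$
\hat E[h(\cdot;\hat a)]\to E[h(Y;a_0)].
$$

**Proof:** First suppose that $h$ does not depend on $a$. Let $B=\{y:|h(y)|f(y)\le M^{1/4}g(y;\hat\theta)\}$. Given $\hat\theta$, the average $\hat E[h1_B]$ has mean $\int_Bhf$ and standard deviation at most $M^{-1/4}$, while $\hat E[|h|1_{B^c}]$ has mean $\int_{B^c}|h|f$. Hence

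$$
E\bigl|\hat E[h]-E[h(Y)]\bigr|\le M^{-1/4}+2\int_D|h(y)|f(y)\Pr\{y\notin B\}\,dy.
$$

Since $g(y;\hat\theta)\to g(y;\theta)>0$, the right side tends to zero by dominated convergence.

In general, let $w_\delta(y)=\sup_{|a-a_0|<\delta}|h(y;a)-h(y;a_0)|$ for small $\delta>0$. With probability tending to one, replacing $\hat a$ by $a_0$ changes the average by at most $\hat E[w_\delta]$. The first part gives $\hat E[w_\delta]\to E[w_\delta(Y)]$, and this limit tends to zero with $\delta$ by dominated convergence. $\square$

The deterministic counterpart of stage $k$ is

$$
\psi^{(0)}=\mathbf 1,\qquad s_t=q(\psi^{(t-1)},R_{k-1}),\qquad \psi^{(t)}=m(s_t). \tag{3.2}
$$

**Theorem 3.** *If $\hat R_{k-1}\to R_{k-1}$, then for each fixed step $t$ of stage $k$,*

$$
\hat s_t\to s_t,\qquad \hat\psi^{(t)}\to\psi^{(t)},\qquad \hat R^{(t)}\to R_k.
$$

**Proof:** By induction on $t$, we may assume that the parameter $\hat\theta$ of step $t$ converges to $\theta=(\psi^{(t-1)},R_{k-1})$. Given $\hat\theta$, the fraction of losses above a fixed $s$ has mean $p(s;\hat\theta)$ and variance at most $1/M$. It therefore converges to $p(s;\theta)$. Taking $s=s_t\pm\delta$ in (2.1) gives $\hat s_t\to s_t$.

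Theorem 2, applied to $1(S>a)$ and $y_i1(S>a)$, now gives $\hat m_t(\hat s_t)\to m(s_t)$ and $\hat m_t(\gamma_k)\to m(\gamma_k)$. By (2.2), it also applies to $z_i(y;a)z_j(y;a)1(S>\gamma_k)$ with $\hat a=\hat m_t(\gamma_k)$. This gives $\hat R^{(t)}\to R_k$. $\square$

We can now prove the main result.

**Theorem 4.** *Suppose that (3.1) holds for $k=1,\dots,K$, as it does whenever $\rho\le\min_{0\le k<K}\kappa(R_k)$. Then in every stage $k$ there is an integer $t$ such that*

$$
\lim_{M\to\infty}\Pr\{\hat s_t<\gamma_k\}=0.
$$

*Moreover, $\hat R_k\to R_k$ for every $k$.*

**Proof:** The bound on $\rho$ implies (3.1) by Theorem 1. We use induction on $k$, so we may assume that $\hat R_{k-1}\to R_{k-1}$.

Suppose that $s_t\le\gamma_k$ for all $t$. By (3.1) and (2.1), the sequence $s_t$ then increases to a limit $s^*\in[s_1,\gamma_k]$. Continuity gives

$$
p\bigl(s^*;m(s^*),R_{k-1}\bigr)=\lim_{t\to\infty}p\bigl(s_{t+1};m(s_t),R_{k-1}\bigr)=\rho,
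$$

contrary to (3.1). Thus $s_t>\gamma_k$ for some $t$, and Theorem 3 gives $\Pr\{\hat s_t<\gamma_k\}\to0$.

With probability tending to one, $\hat R_k$ is therefore one of $\hat R^{(1)},\dots,\hat R^{(t)}$. Each of these converges to $R_k$, which completes the induction. $\square$

Let $t_k$ be the integer obtained for stage $k$. By the union bound, the whole scheme ends within $t_1+\cdots+t_K$ steps with probability tending to one.

**Remark.** A small change to the scheme gives (1.1) for every $\rho\in(0,1)$, without condition (3.1). Use the update $\hat\psi^{(t)}=\lambda\hat m_t(\hat s_t)$ with $\lambda=d/(1-\rho)$, and keep the formulas for the output of each stage. For the point $y$ in the proof of Theorem 1, the union bound and $\Pr\{\xi_i\le x\}\le x$ give

$$
p(s;\lambda m,R)\ge1-\sum_{i=1}^d\frac{y_i}{\lambda m_i}>1-\frac d\lambda=\rho.
$$

The proofs of Theorems 3 and 4 then apply with $\lambda m$ in place of $m$ in (3.1) and (3.2).

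## 4. Necessity of the condition

We first show that condition (3.1) excludes no case in which the assertion of Park *et al.* (2024) is true.

**Theorem 5.** *Assume (B). Then (1.1) holds in all stages if and only if (3.1) holds in all stages. In the first stage $k$ for which (3.1) fails, $\Pr\{\hat s_t<\gamma_k\}\to1$ for every $t$.*

**Proof:** By Theorem 4, only the last assertion needs proof. Put $R=R_{k-1}$. Theorem 4, applied to the earlier stages, gives $\hat R_{k-1}\to R$. By Theorem 3, it suffices to show that $s_t<\gamma_k$ for all $t$.

By (B), $E[Y_i\mid S(Y)=s]$ is strictly increasing in $s$. Averaging over upper tails and using $E[Y_i]=1$, we obtain

$$
\mathbf 1<m(s)<m(s'),\qquad s_L<s<s'.
$$

The function $q(\psi,R)$ is also strictly increasing in $\psi$. Indeed, let $\psi<\psi'$ and $s=q(\psi,R)$. Take $x$ with $S(\psi x)=s$ and decrease it slightly. This shows that the open set $\{x:S(\psi x)<s<S(\psi'x)\}$ is nonempty. Hence $p(s;\psi',R)>p(s;\psi,R)=\rho$, so $q(\psi',R)>s$.

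Now let $s^*\in[s_1,\gamma_k]$ violate (3.1), so that $q(m(s^*),R)\le s^*$. We have $\psi^{(0)}<m(s^*)$. If $\psi^{(t-1)}<m(s^*)$, then $s_t<s^*$, and hence $\psi^{(t)}<m(s^*)$. By induction, $s_t<s^*\le\gamma_k$ for all $t$. $\square$

Failure is easy to see in one dimension. If $X$ is standard exponential and $L(x)=x$, then $m(s)=s+1$ and

$$
s_1=r,\qquad s_{t+1}=r(s_t+1),\qquad\text{where } r=\log(1/\rho).
$$

For $\rho>e^{-1}$, the thresholds increase strictly to the finite limit $r/(1-r)$. This is the possibility left open by the argument of Park *et al.* (2024), which establishes strict increase but does not exclude convergence to a fixed point. In higher dimensions, failure occurs for customary values of $\rho$.

**Theorem 6.** *Let $d\ge1$ and $e^{-d}<\rho<1$. There are independent and identically distributed positive variables $X_1,\dots,X_d$ with the following property. The loss $L(x)=x_1+\cdots+x_d$ satisfies all assumptions of Section 2.1, including (A) and (B), but (1.1) fails in stage 1 for every $\gamma_1\ge d$.*

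**Proof:** Let the $Y_i$ be independent standard exponential variables. For $\eta\ge0$, put

$$
X_i=1-e^{-Y_i}+\eta Y_i,\qquad S_\eta(y)=\sum_{i=1}^d(1-e^{-y_i}+\eta y_i).
$$

For $\eta>0$, all assumptions other than (B) are immediate. The pdf of $X_i$ is $1/(1+\eta e^{y(x)})$, where $y(x)$ is the inverse of the increasing concave function $1-e^{-y}+\eta y$. Since $y(x)$ is convex and $\log(1+\eta e^y)$ is increasing and convex, this pdf is log-concave.

Efron (1965) proved that, for independent variables with log-concave pdfs, $E[\varphi(X)\mid\sum_iX_i=s]$ is nondecreasing in $s$ for every bounded, coordinatewise nondecreasing $\varphi$. Thus the law of $X_i$ given the sum $s$ is stochastically nondecreasing in $s$. These laws are distinct, because their means are $s/d$. Since $Y_i$ is a strictly increasing function of $X_i$, (B) follows.

Write $p_\eta$ and $m_\eta$ for the functions associated with $S_\eta$, and consider first $\eta=0$. For $a>0$ and $s^*=d-e^{-a}$,

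$$
\{S_0(Y)>s^*\}=\Bigl\{\sum_{i=1}^d e^{-(Y_i-a)}<1\Bigr\}.
$$

Given this event, the vector with entries $e^{-(Y_i-a)}$ is uniform on $\{v\in D:\sum_iv_i<1\}$. Hence $m_0(s^*)=(a+c)\mathbf 1$, where

$$
c=-d\int_0^1(1-v)^{d-1}\log v\,dv\in(0,\infty)
$$

does not depend on $a$. Put $b=a+c+1$. Since $S_0(y)>s^*$ forces every $y_i>a$,

$$
p_0(s^*;b\mathbf 1,I_d)\le e^{-da/b}.
$$

The right side tends to $e^{-d}$ as $a\to\infty$. Fix $a$ so that it is less than $\rho$.

As $\eta\downarrow0$, the indicator $1(S_\eta>s^*)$ converges almost everywhere to $1(S_0>s^*)$. By dominated convergence, there is an $\eta>0$ with

$$
m_\eta(s^*)<b\mathbf 1,\qquad p_\eta(s^*;b\mathbf 1,I_d)<\rho.
$$

Since $p_\eta$ is nondecreasing in $\psi$ and $b>1$, both $p_\eta(s^*;\mathbf 1,I_d)$ and $p_\eta(s^*;m_\eta(s^*),I_d)$ are less than $\rho$. The first inequality gives $q(\mathbf 1,I_d)<s^*<d\le\gamma_1$. The second then shows that (3.1) fails for $k=1$, and Theorem 5 applies. $\square$

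In particular, (1.1) can fail for $\rho=0.1$ with $d=3$, and for $\rho=0.01$ with $d=5$. Since $\kappa(I_d)=e^{-d}$, Theorems 4 and 6 show that the first stage satisfies (1.1) for all admissible $d$-dimensional problems exactly when $\rho\le e^{-d}$.

## 5. Conclusion

We gave a direct proof of convergence for the scheme of Park *et al.* (2024) under condition (3.1), and verified this condition for small $\rho$ by an averaging argument. Under their stochastic monotonicity assumption the condition is necessary, and it can fail for every $\rho>e^{-d}$. Multiplying the intermediate updates by $d/(1-\rho)$ removes the restriction.

These results concern a fixed number of steps as the sample size tends to infinity. They give no bound on the required sample size, and the counterexample does not rule out eventual termination by chance when $M$ is fixed. Both questions, and the efficiency of the modified update, are left for further study.

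## References

Chatterjee S and Diaconis P (2018). The sample size required in importance sampling, *Annals of Applied Probability*, **28**, 1099–1135.

De Boer P-T, Kroese DP, Mannor S, and Rubinstein RY (2005). A tutorial on the cross-entropy method, *Annals of Operations Research*, **134**, 19–67.

Efron B (1965). Increasing properties of Pólya frequency functions, *Annals of Mathematical Statistics*, **36**, 272–279.

Héas P (2018). Selecting reduced models in the cross-entropy method, arXiv:1806.01916.

Homem-de-Mello T (2007). A study on the cross-entropy method for rare-event probability estimation, *INFORMS Journal on Computing*, **19**, 381–394.

Homem-de-Mello T and Rubinstein RY (2002). Estimation of rare event probabilities using cross-entropy. In *Proceedings of the Winter Simulation Conference*, 310–319.

Kroese DP and Rubinstein RY (2004). The transform likelihood ratio method for rare event simulation with heavy tails, *Queueing Systems*, **46**, 317–351.

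Lieber D (1998). Rare-event estimation via cross-entropy and importance sampling (Doctoral dissertation), Technion, Haifa. Cited as reported in Park *et al.* (2024).

Park J-Y, Kang H-G, and Kim S (2024). An importance sampling for a function of a multivariate random variable, *Communications for Statistical Applications and Methods*, **31**, 65–85.

Rubinstein RY (1999). The cross-entropy method for combinatorial and continuous optimization, *Methodology and Computing in Applied Probability*, **1**, 127–190.

Rubinstein RY and Kroese DP (2004). *The Cross-Entropy Method*, Springer, New York.

Slepian D (1962). The one-sided barrier problem for Gaussian noise, *Bell System Technical Journal*, **41**, 463–501.
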